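\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, hyperref}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Limit for the Rate 1/2 Code\\ in the DNA Coverage Depth Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The random access coverage depth problem asks how many uniformly random reads
are needed, on average, to recover one information strand from a coded DNA pool.
For the $[2k,k]$ code of Bar-Lev, Sabary, Gabrys, and Yaakobi, Bodur et al.\
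showed that this expectation, divided by $k$, tends to $(8\sqrt3\pi-18)/27$.
We give a short, self-contained proof. We write the expectation in terms of a
single event about a random ordering of the columns, and we compute the
probability of that event by listing the paths in a cycle. No recurrence,
inclusion-exclusion, or asymptotic estimate of a sum is needed. The argument
gives an exact formula for every $k\ge2$ and every finite field. The formula
also shows that the normalized expectation strictly decreases with $k$, as was
conjectured.
\end{abstract}

\bigskip

\section{Introduction}

A DNA storage system keeps its strands in an unordered pool, and a sequencer
reads them at random. A user who wants one piece of the data must therefore keep
reading until the strands seen so far determine it. Bar-Lev, Sabary, Gabrys, and
Yaakobi~\cite{BSGY} modeled the cost of this process by the \emph{random access
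coverage depth problem}.

In their model, the encoded strands are the columns of a rank $k$ matrix
$G\in\F_q^{k\times n}$, and each read returns a uniformly random column. The
$i$-th information strand is recovered as soon as the columns that have been
read span the standard basis vector $e_i$. Without coding, this takes $k$ reads
on average. How much can be saved with a code of constant rate?

A first answer comes from a $k\times 2k$ matrix introduced in~\cite{BSGY}. Its
expected number of reads, divided by $k$, was conjectured there to decrease to a
limit below $0.9456$. Gruica, Montanucci, and Zullo~\cite{GMZ} proved this bound
for the limit superior. Bodur, Lia, L\'opez, Ludhani, Ravagnani, and
Seccia~\cite{Bodur} then showed that the limit exists and equals
$(8\sqrt3\pi-18)/27$. They gave two proofs, which are the only ones we know of.
The first solves a two-variable recurrence taken from~\cite{BSGY}. The second
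counts the recovery sets of each size by a case analysis of their overlaps. Both
continue with asymptotic estimates of double sums of binomial quotients, an
alternating binomial identity, and known values of series.

The purpose of this note is to give a simpler proof, which combines two known
ideas. The first is a general formula for the expectation~\cite{GBRY,BLMS},
which we read as a statement about a random ordering of the columns. The second
is to view columns of weight one and two as the vertices and edges of a graph.
This was done for complete graphs in~\cite{Boruchovsky,BEG,CaoKiah}. Here the
graph is a cycle, and each of its connected subgraphs contributes one quotient
of factorials to the expectation.

The note is organized as follows. In Section~\ref{sec:main}, we compute the
expectation exactly, for all $k\ge2$ and all $q$, and deduce the limit. The
proof relies on no result from the papers above. In Section~\ref{sec:mono}, we
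use the exact formula to prove the monotonicity part of the conjecture and to
bound the distance to the limit.

\section{Expectation of the rate 1/2 code}\label{sec:main}

Throughout, $q$ is a prime power and $k\ge2$. The columns of a rank $k$ matrix
$G\in\F_q^{k\times n}$ are drawn independently and uniformly at random. Equal
columns in different positions count as different columns. We write $\tau_i(G)$
for the least $r$ such that the first $r$ draws span $e_i$.

The code of~\cite[Construction~1]{BSGY} is generated by
\[
G_{k\times2k}=\bigl(\,e_1,\ \dots,\ e_k,\ \ e_1+e_2,\ \dots,\ e_{k-1}+e_k,\ e_k+e_1\,\bigr)
\in\F_q^{k\times2k}.
\]
By cyclic symmetry, the number $\ell_k=\E[\tau_i(G_{k\times2k})]/k$ does not
depend on $i$. The result we wish to prove is the following.

\begin{theorem}[{\cite[Theorem~2.2]{Bodur}}]\label{thm:limit}
Over every finite field, and for every choice of $i\in\{1,\dots,k\}$,
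\[
\lim_{k\to\infty}\frac{\E[\tau_i(G_{k\times2k})]}{k}=\frac{8\sqrt3\pi-18}{27}.
\]
\end{theorem}

We first turn the expectation into a probability.

\begin{lemma}\label{lem:order}
Let $G\in\F_q^{k\times n}$ have rank $k$, and fix a column of $G$ equal to
$e_i$. Put the $n$ columns in a uniformly random order, and call a column
\emph{early} if it strictly precedes the fixed one. Let $A$ be the event that
$e_i$ is not in the span of the early columns. Then
\[
\E[\tau_i(G)]=n\,\Prob(A).
\]
\end{lemma}

\begin{proof}
Continue drawing forever. Almost surely every column appears. By symmetry, the
order of first appearances is uniform, so we may use it as our random order.

For $r\ge0$, let $A_r$ be the event that $\tau_i(G)>r$ and that draw $r+1$ is
the fixed column. If $\tau_i(G)>r$, then this column is not among the first $r$
draws. So $A_r$ says precisely that the fixed column first appears at draw $r+1$
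and that $A$ holds. Thus $A$ is the disjoint union of the $A_r$. Since draw
$r+1$ is independent of the previous ones,
\[
\Prob(A)=\sum_{r\ge0}\frac{\Prob(\tau_i(G)>r)}{n}=\frac{\E[\tau_i(G)]}{n}.\qedhere
\]
\end{proof}

For $G_{k\times2k}$, the probability of $A$ can be computed directly.

\begin{proposition}\label{prop:exact}
Let $\varepsilon_k=1$ if $kq$ is even, and $\varepsilon_k=0$ otherwise. For all
$k\ge2$,
\begin{equation}\label{eq:exact}
\ell_k=2\sum_{m=1}^{k-1}\frac{1}{\binom{2m+1}{m}}
+\frac{2\,(1+\varepsilon_k/k)}{\binom{2k}{k}}.
\end{equation}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:order} with $n=2k$ gives $\ell_k=2\,\Prob(A)$. Identify the $2k$
columns with the vertices and edges of a cycle of length $k$: the column $e_j$
is the vertex $j$, and $e_j+e_{j+1}$ is the edge from $j$ to $j+1$, with indices
modulo $k$. (For $k=2$, there are two parallel edges.) Keep all the vertices but
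only the early edges, and let $H$ be the connected component of $i$. Then $H$ is
a path, possibly a single vertex, or the whole cycle.

\medskip\noindent\textbf{Step 1.} \emph{The event $A$ holds if and only if $H$
has no early vertex and either $H$ is a path or $\varepsilon_k=1$.}

If the early columns span one endpoint of an early edge, then they span the
other. So if $H$ has an early vertex, they span $e_i$.

Suppose that $H$ has no early vertex. Then every early column is an edge of $H$
or is supported outside $H$. List the vertices of $H$ consecutively as
$v_1,\dots,v_m$, and consider the linear form
\[
\varphi(x)=x_{v_1}-x_{v_2}+\dots+(-1)^{m-1}x_{v_m}.
\]
If $H$ is a path, then $\varphi$ vanishes on every early column while
$\varphi(e_i)=\pm1$, so $A$ holds. If $H$ is the cycle, then $\varphi$ takes the
value $1-(-1)^k$ on the one additional edge. This is zero in $\F_q$ when
$\varepsilon_k=1$, so $A$ holds again. In the remaining case, $H$ is the cycle
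and $k,q$ are odd. The alternating sum of the $k$ edges, starting from $i$, is
then $2e_i\neq0$, so $A$ fails.

\medskip\noindent\textbf{Step 2.} \emph{We sum over the possible values of $H$.}

Fix a connected subgraph $K$ of the cycle that contains $i$ and has $a$ edges.
Let $t$ be the number of columns that are vertices of $K$ or edges with an
endpoint in $K$. We have $H=K$ with no early vertex exactly when these $t$
columns come in the following order: first the $a$ edges of $K$, then $e_i$,
then the other $t-a-1$. This has probability
\[
\frac{a!\,(t-a-1)!}{t!}.
\]
A path with $m<k$ vertices touches $m+1$ edges, and a subgraph with $k$ vertices
touches all $k$ edges. The possibilities are therefore as follows.
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{l|c|c|c|l}
K & \text{choices} & a & t & \text{total probability}\\ \hline
\text{path, $m<k$ vertices} & m & m-1 & 2m+1 &
  m\,\dfrac{(m-1)!\,(m+1)!}{(2m+1)!}=\dfrac{1}{\binom{2m+1}{m}}\\
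\text{path, $k$ vertices} & k & k-1 & 2k &
  k\,\dfrac{(k-1)!\,k!}{(2k)!}=\dfrac{1}{\binom{2k}{k}}\\
\text{whole cycle} & 1 & k & 2k &
  \dfrac{k!\,(k-1)!}{(2k)!}=\dfrac{1}{k\binom{2k}{k}}
\end{array}
\]
These events are disjoint. By Step~1, $\Prob(A)$ is the sum of the first row
over $m=1,\dots,k-1$, plus the second row, plus $\varepsilon_k$ times the third.
\end{proof}

It remains to sum a series. Its value is classical~\cite{Lehmer,Sprugnoli}, and
we include the standard computation.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The last term of~\eqref{eq:exact} tends to $0$. By Euler's beta integral,
$1/\binom{2m+1}{m}=m\int_0^1x^{m-1}(1-x)^{m+1}\,dx$. We sum these nonnegative
integrands using $\sum_{m\ge1}my^{m-1}=(1-y)^{-2}$ with $y=x(1-x)\le1/4$, and
obtain
\begin{align*}
\lim_{k\to\infty}\ell_k
&=2\sum_{m\ge1}\frac1{\binom{2m+1}{m}}
 =2\int_0^1\frac{(1-x)^2}{(1-x+x^2)^2}\,dx\\
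&=2\left[\frac{2-x}{3(1-x+x^2)}+\frac{4}{3\sqrt3}\arctan\frac{2x-1}{\sqrt3}\right]_0^1
 =-\frac23+\frac{8\pi}{9\sqrt3}
 =\frac{8\sqrt3\pi-18}{27}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
We indicate where the ingredients come from. Lemma~\ref{lem:order} is a
probabilistic form of~\cite[Lemma~1]{GBRY}, and grouping the orderings by the
number of early columns turns it into~\cite[Lemma~2]{BLMS}. Our derivation is
the usual proof of Wald's identity, and $\Prob(A)$ is the Shapley
value~\cite{Shapley} of the fixed column for the rank function. Apart from the
whole cycle, Step~1 is a special case of~\cite[Lemma~11]{BEG}. Connected
components are also the basis of the exact formula for the complete graph
in~\cite[Section~V]{CaoKiah}.
\end{remark}

The series $\sum_m 1/\binom{2m+1}{m}$ already occurs in the first proof
of~\cite{Bodur}, as the outcome of the asymptotic estimates. The argument above
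shows that its $m$-th term is an exact probability for every $k>m$. The gain
comes from sorting the failures by the component of $i$, rather than the
recovery sets by their size. The cases are then disjoint, and those with $m<k$
do not involve $k$ at all.

\section{Monotonicity and small dimensions}\label{sec:mono}

As reported in~\cite[Section~2]{Bodur}, \cite[Conjecture~1]{BSGY} also predicts
that $\ell_k$ decreases. We are not aware of an earlier proof of this part. It
follows from Proposition~\ref{prop:exact}.

\begin{corollary}\label{cor:mono}
Fix $q$, and let $\ell=(8\sqrt3\pi-18)/27\approx0.9455994$. For all $k\ge2$,
\[
\ell_{k+1}<\ell_k \qquad\text{and}\qquad 0<\ell_k-\ell<\frac{3}{\binom{2k}{k}}.
\]
\end{corollary}

\begin{proof}
Since $\binom{2k+1}{k}=\frac{2k+1}{k+1}\binom{2k}{k}=\frac12\binom{2k+2}{k+1}$,
formula~\eqref{eq:exact} gives
\begin{align*}
\binom{2k+1}{k}(\ell_k-\ell_{k+1})
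&=\frac{4k+2}{k+1}\Bigl(1+\frac{\varepsilon_k}{k}\Bigr)-2-\Bigl(1+\frac{\varepsilon_{k+1}}{k+1}\Bigr)\\
&=\frac{k-1-\varepsilon_{k+1}+(4+2/k)\,\varepsilon_k}{k+1}.
\end{align*}
This is clearly positive for $k\ge3$, and it is positive for $k=2$ because
$\varepsilon_2=1$. Hence $\ell_k$ strictly decreases to $\ell$, and
$\ell_k>\ell$. Finally, the first term of~\eqref{eq:exact} is a partial sum of a
positive series with sum $\ell$, and the second is at most $3/\binom{2k}{k}$.
\end{proof}

Table~\ref{tab:values} lists the first values of~\eqref{eq:exact}. The field
matters only when $k$ is odd, and then only through the parity of $q$. Since
$\ell_4=403/420<1$, Corollary~\ref{cor:mono} shows that
$\E[\tau_i(G_{k\times2k})]<k$ for all $k\ge4$ over every finite field.

\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$k$ & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
$q$ even & 1.16667 & 1.00000 & 0.95952 & 0.94921 & 0.94654 & 0.94584\\ \hline
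$q$ odd  & 1.16667 & 0.96667 & 0.95952 & 0.94762 & 0.94654 & 0.94576\\ \hline
\end{tabular}
\caption{The normalized expectation $\ell_k$, rounded to five decimal places.}
\label{tab:values}
\end{table}

\end{document}
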